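\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,cite}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Probing Cost of Stackelberg Leadership in Energy Efficient Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the dense two-tier game of Haddad, Wiecek, Habachi and Hayel, the macro cell transmits on a single carrier, which it selects using the channel gains of all the small cells. We determine the cost of doing without this knowledge. The macro cell tries power allocations and, once the small cells have best-responded, measures the interference on each of the $K$ carriers exactly. We assume static channels, no interference between small cells, the standard efficiency function, macro gain ratios in a fixed range, and an interference-to-noise ratio of at most $W$ while the macro cell is silent. The number of small cells is unrestricted. For fixed $W$ and small $\eps$, we prove that $\Theta(\min\{\sqrt K/\eps,1/\eps^2\})$ probes are necessary and sufficient, in the worst case, to reach a fraction $1-\eps$ of the Stackelberg utility with probability $2/3$. Probing one carrier at a time takes $\Theta(K/\eps)$ probes, and non-adaptive probing takes $\Theta(\min\{K/\eps,1/\eps^2\})$. Our adaptive bounds also match in $W$ as long as $W\lceil\log_2 2W\rceil\le K$.
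\end{abstract}

\section{Introduction}

A macro cell that shares its spectrum with small cells has to anticipate them. When it raises its power on a carrier, some small cells raise theirs and others leave. Haddad, Wiecek, Habachi and Hayel \cite{source} model this interaction as a Stackelberg game with the bits-per-joule utility of \cite{goodman}, \cite{meshkati}. They find that every player uses one carrier at equilibrium, and give a procedure for the macro cell in a dense network. The procedure reads the two best direct gains and a cross gain of every small cell. In an uncoordinated deployment these data have to be collected over the backhaul or inferred over the air.

Reinforcement learning has been proposed for related games in \cite{coord}, \cite{wang}. The convergence bound of \cite{coord}, for two users and two carriers, is stated in terms of the time needed to visit all state--action pairs. Learning a commitment from best responses has also been studied for finite games \cite{letchford}, for revealed preferences \cite{roth} and for several Bayesian followers \cite{personnat}. For security games, the optimal number of queries is nearly linear in the number of targets \cite{haghtalab}. We know of no lower bound for the game of \cite{source}, and of no guarantee for it that is sublinear in the number of carriers $K$.

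In this paper, we give both, with matching orders. We consider static networks with any number of small cells, bounded macro gain ratios and a bounded cross-tier load. A macro cell that probes one carrier at a time needs $\Theta(K/\eps)$ probes to come within a factor $1-\eps$ of its equilibrium utility. By probing many carriers at once it can reduce this to $\Theta(\min\{\sqrt K/\eps,1/\eps^2\})$, and no further. Thus multi-carrier transmission, which is of no use at the equilibrium, is needed to find the equilibrium quickly.

We borrow three ideas. The random grouping of carriers is that of the count-min sketch \cite{cm}. Hiding one good power level among equally profitable ones follows the pricing lower bound of Kleinberg and Leighton \cite{kl}. Our bound on linear measurements adapts the analysis of set disjointness by Bar-Yossef et al.\ \cite{bjks}. Communication complexity has been applied to adaptive measurements before, with logarithmic losses \cite{pw}, \cite{nakos}. We avoid such a loss by a volume estimate.

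\section{System Model}

We use the dense model of \cite{source}, with $K\ge2$ carriers, a macro cell (the leader, with index $0$) and small cells $i=1,\dots,F$ (the followers). On carrier $k$, player $i$ has power $p_i^k\ge0$, direct gain $g_i^k\ge0$ and cross gain $h_i^k\ge0$. The gains of the leader are positive, and each follower has at least one positive direct gain. The gains do not change over time. With noise variance $\sigma^2$, the SINRs are
\[
\gamma_0^k=\frac{g_0^kp_0^k}{\sigma^2+\sum_{i=1}^Fh_i^kp_i^k},\qquad
\gamma_i^k=\frac{g_i^kp_i^k}{\sigma^2+h_0^kp_0^k}.
\]
Let $B_i$ and $S_i$ be the carriers with the largest and the second largest $g_i^k$, with ties going to the smaller index. Unlike \cite{source}, we do not require $K\ge F+1$.

\section{Network energy-efficiency analysis}

Player $i$, with rate $R_i$, has utility
\[
u_i=R_i\,\frac{\sum_kf(\gamma_i^k)}{\sum_kp_i^k},\qquad f(s)=(1-e^{-s})^M,\quad M\ge2 .
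\]
We have $f(s)\le\min\{1,s^2\}$. The elasticity
\begin{equation}\label{eq:rho}
\rho(s)=\frac{sf'(s)}{f(s)}=\frac{Ms}{e^s-1}\le\frac{2M}{1+s}
\end{equation}
is strictly decreasing, and $\gamma^*$ denotes the solution of $\rho(\gamma^*)=1$.

We describe an allocation of the leader by its \emph{levels} $x_k=h_0^kp_0^k/\sigma^2$, and write $\x=(x_1,\dots,x_K)$, $y_k=1+x_k$ and $\alpha_k=g_0^k/h_0^k$. We choose units so that $R_0=\sigma^2$. An allocation is \emph{single-band} if at most one level is positive.

\section{The game theoretic formulation}

\subsection{The hierarchical game}

Given $\x$, follower $i$ selects a carrier maximizing $g_i^k/y_k$ and reaches SINR $\gamma^*$ on it (Lemma~\ref{lem:br} in the Appendix). Ties go to the smaller $y_k$, and then to the smaller index. The \emph{weight} of a follower using carrier $k$ is $\gamma^*h_i^k/g_i^k$. The \emph{load} $\eta_k(\x)$ is the total weight of the followers using $k$. The macro user receives interference $\sigma^2y_k\eta_k(\x)$ on that carrier. Hence
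\begin{align}
u_0(\x)&=\sum_{k:\,x_k>0}\pi_k\,\Phi_k(x_k,\eta_k(\x)),\label{eq:u0}\\
\Phi_k(x,\eta)&=\frac{h_0^k}{x}\,f\Big(\frac{\alpha_kx}{1+(1+x)\eta}\Big),\nonumber
\end{align}
where $\pi_k=p_0^k/\sum_jp_0^j$. The Stackelberg utility is $V=\sup_{\x\ne0}u_0(\x)$.

Let $\bar\eta_k(x)$ be the load of $k$ when the leader uses only $k$, at level $x$, and put $U_k(x)=\Phi_k(x,\bar\eta_k(x))$.

\subsection{The probing problem}

We make two assumptions, in which $A\ge1$ is a constant and $W$ is a positive integer.

\noindent{\bf (H1)} $1/A\le\alpha_k\le A$ for every $k$.

\noindent{\bf (H2)} $\eta_k(\mathbf 0)\le W$ for every $k$.

\noindent Thus $W$ bounds the interference-to-noise ratio of the macro user while the macro cell is silent, and measures the density of the network. In the notation of \cite[Prop.~2]{source}, $\eta_k(\mathbf 0)=\gamma^*\eta_{k,F(k)}$.

The leader knows $M$, $A$, $W$, $\sigma^2$ and its own gains $g_0^k,h_0^k$. In a \emph{probe} it plays any $\x\ge0$, the followers best-respond, and it learns all $K$ loads exactly. A \emph{scheme} is a randomized measurable rule that makes at most $T$ probes and then outputs an allocation. In every network satisfying (H1) and (H2), the output must have utility at least $(1-\eps)V$ with probability at least $2/3$.

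Let $T_{\rm ad}$ be the least $T$ for which a scheme exists. Let $T_{\rm na}$ be the least $T$ for non-adaptive schemes, which select all probes before seeing any load. Let $T_{\rm sb}$ be the least $T$ for adaptive schemes that use only single-band probes. We put
\[
\lambda=\lceil\log_22W\rceil,\qquad\Lambda=W\lambda .
\]
The constants in $O$, $\Omega$ and $\Theta$ depend only on $M$ and $A$, unless $W$ is said to be fixed.

\section{Sparse Network Model}

In the sparse model, the interference of the small cells is neglected and all loads are zero. The leader then reaches SINR $\gamma^*$ on its best carrier \cite[Prop.~1]{source}. This requires only its own gains, so no probe is needed. We show next that this changes as soon as the interference can be as large as the noise.

\section{Dense Network Model}

We begin with the scheme that our lower bound will match. For $0<\eps<1$, put
\[
\kappa=2MA,\qquad\tau=\frac{\eps}{28\kappa},\qquad\varphi=f\Big(\frac1{3AW}\Big).
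\]
Let $z_1<\dots<z_L$ be the integer powers of $e^{\eps/2}$ in $[\varphi/A^2,e^{\eps/2}/\varphi]$, and let $z_0=0$. Since $\varphi\ge(6AW)^{-M}$, we have $L=O(\lambda/\eps)$.

\begin{prop}\label{prop:upper}
Assume (H1) and (H2), and consider the following procedure with an integer parameter $m$.
\begin{enumerate}
\item Probe $\x=\mathbf0$ and put $\mu_k(0)=\bar\eta_k(z_0)=\eta_k(\mathbf0)$. Assign each carrier, independently and uniformly, to one of $m$ groups.
\item For each group and each $\ell=1,\dots,L$, probe level $z_\ell$ on the group and $0$ elsewhere. For $k$ in the group, call the observed load $\mu_k(\ell)$. Let $U$ be the largest value of $\Phi_k(z_\ell,\mu_k(\ell))$, and store a pair $(k,\ell)$ attaining it.
\item For each $k$, set $\ell'=0$, and for $\ell=1,\dots,L$ compute
\[
D=\mu_k(\ell')-\mu_k(\ell),\quad\hat\eta=\max\{0,\bar\eta_k(z_{\ell'})-D\}.
\]
If $D>m\tau$ or $\Phi_k(z_\ell,\hat\eta)>e^{2\kappa\tau}U$, probe $k$ alone at level $z_\ell$ and set $\ell'=\ell$. If this probe shows that $U_k(z_\ell)>U$, set $U=U_k(z_\ell)$ and store $(k,\ell)$ instead. Abandon this step if its total number of probes would exceed
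\[
\frac{7KW}{m\tau}+\frac{\log(A/\varphi)}{\kappa\tau}.
\]
\item Output the single-band allocation of the stored pair.
\end{enumerate}
With $m=12+\lceil\sqrt{KW/\lambda}\,\rceil$, this is a scheme with $O(\sqrt{K\Lambda}/\eps)$ probes. With $m=\lceil3W/\tau\rceil$ and step 3) omitted, it is a non-adaptive scheme with $O(\Lambda/\eps^2)$ probes. Trying all $KL=O(K\lambda/\eps)$ pairs is a non-adaptive single-band scheme.
\end{prop}

A group probe overestimates the single-band load, because a small cell may find its second carrier in use as well. Step 2) costs $mL$ probes, and correcting its errors costs about $KW/(m\eps)$ more. Balancing the two gives the square root. Our main result is that this trade-off cannot be avoided.

\begin{prop}\label{prop:lower}
There are $c,\eps_0>0$, depending only on $M$, such that for all $K\ge2$, $W\ge1$, $A\ge1$ and $0<\eps\le\eps_0$,
\begin{align}
T_{\rm ad}&\ge\frac c\eps\min\Big\{K,\ \sqrt{K\Lambda},\ \frac\Lambda\eps\Big\},\label{eq:ad}\\
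T_{\rm na}&\ge\frac{c\lambda}\eps\min\Big\{K,\ \frac W\eps\Big\},\label{eq:na}\\
T_{\rm sb}&\ge\frac{cK}\eps.\label{eq:sb}
\end{align}
\end{prop}

Together, the two propositions give, for $\eps\le\eps_0$,
\[
T_{\rm ad}=\begin{cases}
\Theta(\sqrt{K\Lambda}/\eps)&\text{if }\Lambda\le K\le\Lambda/\eps^2,\\[2pt]
\Theta(\Lambda/\eps^2)&\text{if }K\ge\Lambda/\eps^2.
\end{cases}
\]
In the second range, additional carriers cost nothing. In the very dense range $\Lambda>K$, no scheme improves on exhaustive search by more than a factor $O(\lambda)$. The bound \eqref{eq:na} is tight for all $K$ and $W$, and \eqref{eq:sb} is tight for fixed $W$.

The proof builds networks in which the $K$ loads returned by a probe reveal only one linear measurement of a hidden vector. For \eqref{eq:ad} and \eqref{eq:na}, the number of small cells is exponential in the number of carriers involved in the construction. This is because the loads are observed exactly. If they may be reported with an adversarial relative error of any given positive size, the same lower bounds hold with $F=O(K^2/\eps)$. Even with exact loads, the networks used for \eqref{eq:ad} satisfy the condition $K\ge F+1$ of \cite{source} once $K$ is large enough in terms of $W$ and $\eps$. Both facts are checked at the end of the Appendix.

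\section{Conclusion}

Under (H1) and (H2), interference measurements can replace the channel knowledge used in \cite{source}, and their number need not grow with the number of small cells. For $\Lambda\le K$ we have found the worst-case number of probes up to a constant factor. It grows as $\sqrt K$ and then saturates, whereas single-band probing grows linearly. For $\Lambda>K$ a factor $O(\log W)$ remains between our bounds. We have not treated noisy measurements in the upper bound, or small cells that deliberately mislead the leader.

\appendix

We start with the best response found in \cite{meshkati}, written in our notation, and with some elementary estimates.

\begin{lemma}[\cite{meshkati}]\label{lem:br}
Given $\x$, follower $i$ maximizes its utility by using only one carrier $k$, chosen to maximize $g_i^k/y_k$, with power $\gamma^*\sigma^2y_k/g_i^k$.
\end{lemma}

Part (a) of the next lemma contains the single-band property of \cite{source}.

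\begin{lemma}\label{lem:basic}
Under (H1) and (H2):

(a) $u_0(\x)\le\sum_{k:x_k>0}\pi_kU_k(x_k)$, and $V=\max_k\sup_xU_k(x)$.

(b) $0\le-\partial_\eta\log\Phi_k(x,\eta)\le\kappa$ for all $x>0$ and $\eta\ge0$.

(c) $\Phi_k(1,\eta)\ge\varphi h_0^k$ for $\eta\le W$, and $\Phi_k\le Ah_0^k$ everywhere.

(d) Some pair $(k^*,\ell^*)$ has $U_{k^*}(z_{\ell^*})\ge e^{-\eps/2}V$.
\end{lemma}

\begin{IEEEproof}
(a) For $x>0$, the followers counted in $\bar\eta_k(x)$ are those with $g_i^k/(1+x)>g_i^j$ for all $j\ne k$. They stay on $k$ if the other levels are raised. So $\eta_k(\x)\ge\bar\eta_k(x_k)$, and \eqref{eq:u0} gives the inequality. It is an equality for single-band allocations.

(b) Let $s$ be the argument of $f$ in $\Phi_k$. By \eqref{eq:rho},
\[
-\partial_\eta\log\Phi_k=\frac{\rho(s)(1+x)}{1+(1+x)\eta}\le\rho(s)\Big(1+\frac s{\alpha_k}\Big)\le2MA .
\]

(c) For $x=1$ and $\eta\le W$ we have $s\ge1/(3AW)$. In general $s\le Ax$, so $\Phi_k\le h_0^k\min\{1/x,A^2x\}\le Ah_0^k$.

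(d) These bounds give $U_k(x)<U_k(1)$ outside $[\varphi/A^2,1/\varphi]$. The load $\bar\eta_k$ is nonincreasing, so $xU_k(x)$ is nondecreasing. Rounding $x$ up to the grid therefore loses at most a factor $e^{\eps/2}$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:upper}}

\begin{IEEEproof}
The claim about exhaustive search follows from Lemma~\ref{lem:basic}(d).

Suppose that the group $Q$ containing $k$ is probed at level $z>0$. Follower $i$ uses $k$ if and only if $B_i=k$ and $g_i^k/(1+z)>g_i^j$ for all $j\notin Q$. For a follower with $B_i=k$, let $d_i$ be the first $\ell\ge1$ at which it leaves $k$ when $k$ is probed alone. Let $\tilde d_i$ be the first such $\ell$ when the group is probed. Either index may be infinite. For $0\le\ell\le L$, the load $\bar\eta_k(z_\ell)$ is the weight of these followers with $d_i>\ell$, and $\mu_k(\ell)$ is the weight of those with $\tilde d_i>\ell$.

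Call $i$ \emph{hidden} if $S_i$ and $B_i$ are in the same group, which has probability $1/m$. We always have $\tilde d_i\ge d_i$, with equality if $i$ is not hidden. Thus $\mu_k(\ell)\ge\bar\eta_k(z_\ell)$, and the true utility of the stored pair is always at least $U$.

\emph{The non-adaptive scheme.} The hidden followers of $k^*$ have expected weight at most $W/m\le\tau/3$. With probability at least $2/3$ their weight is at most $\tau$. Then Lemma~\ref{lem:basic}(b),(d) give $U\ge e^{-\kappa\tau-\eps/2}V\ge(1-\eps)V$. The number of probes is $1+mL=O(\Lambda/\eps^2)$.

\emph{The cost of step 3).} We analyze this step as if it were never abandoned. Its probes are of three kinds.

The first kind has $D>m\tau$. The intervals $(\ell',\ell]$ of the probes of one carrier are disjoint, and $\mu_k$ decreases by at most $W$ in total. So there are at most $KW/(m\tau)$ such probes.

The second kind has $D\le m\tau$ and $\bar\eta_k(z_\ell)\le\hat\eta+\tau$. Then
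\[
U_k(z_\ell)\ge e^{-\kappa\tau}\Phi_k(z_\ell,\hat\eta)>e^{\kappa\tau}U .
\]
The grid contains $1$, so by Lemma~\ref{lem:basic}(c), $U$ stays between $\varphi\max_kh_0^k$ and $A\max_kh_0^k$. There are thus at most $\log(A/\varphi)/(\kappa\tau)$ such probes.

Every remaining probe has $\bar\eta_k(z_\ell)>\hat\eta+\tau$, and hence
\[
D-\big(\bar\eta_k(z_{\ell'})-\bar\eta_k(z_\ell)\big)>\tau .
\]
The left side is the weight with $\tilde d_i\in(\ell',\ell]$ minus the weight with $d_i\in(\ell',\ell]$. Followers that are not hidden cancel. So the hidden followers of $k$ with $\tilde d_i\in(\ell',\ell]$ weigh more than $\tau$, and no follower is counted for two probes. With probability at least $5/6$, the total hidden weight is at most $6KW/m$. In that event there are at most $6KW/(m\tau)$ probes of this kind, and step 3) is completed.

In all cases the procedure makes
\[
O\Big(\frac{m\lambda}\eps+\frac{KW}{m\eps}\Big)=O\Big(\frac{\sqrt{K\Lambda}}\eps\Big)
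\]
probes, where we used $\lambda\le W$.

\emph{The quality of the output.} List the followers with $B_i=k^*$ and $d_i\le\ell^*$ by decreasing $d_i$. Represent them by consecutive segments of $[0,\infty)$ whose lengths are their weights. This arrangement does not depend on the groups. The hidden part of $[0,2m\tau]$ has expected length at most $2\tau$. With probability at least $5/6$ its length is at most $12\tau$. Assume this event and the previous one, which hold together with probability at least $2/3$.

If step 3) probes $(k^*,\ell^*)$, we are done. Otherwise, when this pair is examined,
\[
D\le m\tau\quad\text{and}\quad U\ge e^{-2\kappa\tau}\Phi_{k^*}(z_{\ell^*},\hat\eta).
\]
The followers with $d_i\in(\ell',\ell^*]$ form an initial part $J$ of the list. Those in $J$ that are not hidden weigh at most $D\le m\tau$. If $J$ weighed more than $2m\tau$, they would weigh at least $2m\tau-12\tau>m\tau$. So $J$ lies within $[0,2m\tau]$, and its hidden weight is at most $12\tau$. Consequently
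\[
\bar\eta_{k^*}(z_{\ell'})-\bar\eta_{k^*}(z_{\ell^*})\le D+12\tau ,
\]
which gives $\hat\eta\le\bar\eta_{k^*}(z_{\ell^*})+12\tau$. By Lemma~\ref{lem:basic}(b),(d),
\[
U\ge e^{-14\kappa\tau-\eps/2}V=e^{-\eps}V\ge(1-\eps)V .
\]
\end{IEEEproof}

\subsection{Two lemmas for the lower bound}

Call $\xi\in[-1,1]^N$ \emph{marked at $j$} if $\xi_j\ge1/3$ and all other coordinates are at most $0$.

\begin{lemma}\label{lem:lin}
Let $N\ge2$. Suppose that a randomized algorithm makes at most $T$ adaptive exact linear measurements of $\xi\in[-1,1]^N$, and finds the mark of every marked vector with probability at least $3/5$. Then $T\ge c_0N$, where $c_0>0$ is an absolute constant.
\end{lemma}

\begin{IEEEproof}
Since $3/5>1/2$, we have $T\ge1$. We may thus assume $N\ge40$ and $T<N$. We may also assume that exactly $T$ measurements are made, along orthonormal directions $v_1,\dots,v_T$. Let $\omega$ be the random seed.

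For $a,a'\in\{0,1\}^N$, draw $X$ and $X'$ independently and uniformly from the cubes $4a+[0,1]^N$ and $4a'+[0,1]^N$. Run the algorithm on the vector with coordinates $\xi_j=(X_j+X_j')/6-1$. It is marked at $j$ if $j$ is the only index with $a_j=a_j'=1$. Let
\[
\Pi=\big(\langle v_t,X\rangle,\langle v_t,X'\rangle\big)_{t\le T}\in\mathbb R^{2T}.
\]
Given $\omega$, each $v_t$ is determined by the earlier entries of $\Pi$, and $\Pi$ determines the output.

Apply Fubini's theorem once for each measurement. Given $\omega,a,a'$, the density of $\Pi$ is then a product
\begin{equation}\label{eq:rect}
\mathrm{vol}_a(\Pi)\cdot\mathrm{vol}'_{a'}(\Pi).
\end{equation}
Here $\mathrm{vol}_a(\Pi)$ is the $(N-T)$-dimensional volume of the section of the first cube on which the $\langle v_t,X\rangle$ take the values listed in $\Pi$. The other factor is defined in the same way from the second cube. By the Cauchy--Binet formula, the squared volume of a section is the sum of the squared volumes of its projections on the $\binom NT$ coordinate subspaces of its dimension. Each projection has volume at most $1$. So \eqref{eq:rect} is at most $\binom NT\le(eN/T)^T$.

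Now take the distribution of \cite{bjks}. Let $E_1,\dots,E_N$ be independent fair coins. Depending on $E_j$, either $a_j$ is a fair bit and $a_j'=0$, or $a_j'$ is a fair bit and $a_j=0$. Put $I=I(a,a';\Pi\mid E,\omega)$, in nats.

By the bound on the density, the differential entropy of $\Pi$ given $a,a',E,\omega$ is at least $-T\log(eN/T)$. Since $\|\Pi\|^2\le\|X\|^2+\|X'\|^2\le50N$, comparison with a Gaussian shows that its entropy given $E,\omega$ is at most $T\log(50\pi eN/T)$. Therefore
\begin{equation}\label{eq:Iup}
I\le2T\log(35N/T).
\end{equation}

The pairs $(a_j,a_j')$ are independent given $E$ and $\omega$. So $I\ge\sum_jI_j$, where $I_j=I(a_j,a_j';\Pi\mid E,\omega)$. Fix $j$. Let $P_{00},P_{01},P_{10},P_{11}$ be the laws of $(\omega,E_{-j},\Pi)$ when $(a_j,a_j')$ is set to the indicated value and the other pairs are drawn as above. Write $\mathsf h^2(P,P')=1-\int\sqrt{dP\,dP'}$.

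The Kullback--Leibler divergence is at least $2\mathsf h^2$, and $\mathsf h$ is a metric. Hence a fair bit that selects between $P$ and $P'$ has mutual information at least $\mathsf h^2(P,P')/2$ with the sample. It follows that
\[
I_j\ge\tfrac14\big(\mathsf h^2(P_{00},P_{10})+\mathsf h^2(P_{00},P_{01})\big)\ge\tfrac18\mathsf h^2(P_{10},P_{01}).
\]
Given $E_{-j}$, the vectors $a_{-j}$ and $a'_{-j}$ are independent, so averaging over them preserves the product form \eqref{eq:rect}. The densities thus satisfy $P_{10}P_{01}=P_{00}P_{11}$, and $I_j\ge\mathsf h^2(P_{00},P_{11})/8$.

Let $o_j$ be the probability of output $j$ under $P_{00}$. The pair $(a_j,a_j')$ equals $(0,0)$ with probability $1/2$, so $\sum_jo_j\le2$. Thus $o_j\le1/10$ for at least $N-20$ indices. Under $P_{11}$ the output is $j$ with probability at least $3/5$. For these indices the total variation distance between $P_{00}$ and $P_{11}$ is at least $1/2$, and so $\mathsf h^2(P_{00},P_{11})\ge1/8$.

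Hence $I\ge(N-20)/64\ge N/128$. By \eqref{eq:Iup}, $(T/N)\log(35N/T)\ge1/256$, which bounds $T/N$ away from zero.
\end{IEEEproof}

The hard networks will have $\alpha_k=1$. Then $\Phi_k=h_0^k\psi$, where
\[
\psi(x,\eta)=\frac{f(s)}x,\qquad s=\frac x{1+(1+x)\eta}.
\]
Note that $\psi\le\min\{x,1/x\}\le1$. Put $\Psi(\eta)=\max_x\psi(x,\eta)$.

\begin{lemma}\label{lem:strip}
There are $x_\circ>0$, $\eta_\circ\in(0,1/4]$ and $\beta\in(0,1)$, depending only on $M$, such that for $x\ge x_\circ$ and $\eta_\circ/2\le\eta\le\eta_\circ$,
\begin{equation}\label{eq:strip}
\beta\le-\frac{\partial\log\psi}{\partial\log x}\le1,\qquad
\beta\le-\frac{\partial\log\psi}{\partial\eta}\le\frac1\beta .
\end{equation}
Moreover, $\psi(x,\eta_\circ)\ge\Psi(W/2)$ for all $W\ge1$ and $x_\circ\le x\le x_\circ e^{\beta\lambda}$.
\end{lemma}

\begin{IEEEproof}
The two quantities in \eqref{eq:strip} equal
\[
1-\frac{s\rho(s)(1+\eta)}x\qquad\text{and}\qquad\frac{s\rho(s)(1+x)}x .
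\]
Since $\Psi(1/2)<\Psi(0)=\psi(\gamma^*,0)$, we can fix $x_\circ>\gamma^*$ with $\psi(x_\circ,0)>\Psi(1/2)$.

By \eqref{eq:rho}, the first quantity is at least $1/2$ when $x\ge8M$ and $\eta\le1$. For $x_\circ\le x\le8M$, it tends uniformly to $1-\rho(x)\ge1-\rho(x_\circ)>0$ as $\eta\to0$. Choose $\eta_\circ$ so small that it is bounded away from $0$ for $x\ge x_\circ$ and $\eta\le\eta_\circ$, and that $\psi(x_\circ,\eta_\circ)>\Psi(1/2)$. In the stated region $s$ stays in a compact subset of $(0,\infty)$. This gives \eqref{eq:strip} for small $\beta$.

From $f(s)\le s^2$ we get $\Psi(W/2)\le\min\{\Psi(1/2),W^{-2}\}$. So, for small $\beta$, we have $\psi(x_\circ,\eta_\circ)\ge e^{\beta\lambda}\Psi(W/2)$ for every $W\ge1$. Finally, $\psi(x,\eta_\circ)\ge\psi(x_\circ,\eta_\circ)x_\circ/x$ by \eqref{eq:strip}.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:lower}}

\begin{IEEEproof}
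With the constants of Lemma~\ref{lem:strip}, put
\[
\zeta=\frac{12\eps}\beta,\quad\Delta=\frac{2\zeta}{\beta^2},\quad
\bar r=\Big\lfloor\frac{\beta\eta_\circ}{2\Delta}\Big\rfloor,\quad t_\ell=x_\circ e^{\ell\Delta}.
\]
Choose $\eps_0<1/4$ so that $\bar r\ge2$ for $\eps\le\eps_0$. Then $\bar r=\Theta(1/\eps)$ and $\zeta\bar r\le1/8$.

Take $b$ disjoint \emph{blocks} of $n$ carriers each, and let $\mathcal Q$ be their union. Give each block $Q$ a set $\mathcal L_Q$ of $r$ consecutive integers from $\{0,\dots,\bar r\lambda-1\}$, with different blocks receiving disjoint sets. We require
\begin{equation}\label{eq:cond}
r\le\bar r,\quad br\le\bar r\lambda,\quad bn\le K,\quad rn\le\bar rW .
\end{equation}
The hidden vector $\xi\in[-1,1]^N$ has a coordinate $\xi_{k,\ell}$ for every block $Q$, $k\in Q$ and $\ell\in\mathcal L_Q$. Thus $N=brn$.

\emph{Step 1: the available followers.} Fix $0<\delta\le x_\circ/(1+x_\circ)$. For $j\ne k$, define the following functions of $\x$:
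\begin{align*}
C_{k,\ell}&=\mathbf 1[\,y_{j'}>y_k/(1+t_\ell)\text{ for all }j'\ne k\,],\\
G_{kj}&=\mathbf 1[\,y_j>(1-\delta)y_k\,],\\
H_{kj}&=\mathbf 1[\,y_j\ge(1+\delta)y_k\,].
\end{align*}
Let $\Gamma$ be any product of such functions with the same $k$, and let $w\ge0$. There is a follower that adds $w\Gamma$ to the load of $k$ and nothing to any other load.

Indeed, take $g^k=1$, $h^k=w/\gamma^*$, and $h^j=0$ for $j\ne k$. Let $g^j$ be the largest threshold that $\Gamma$ imposes on $y_j/y_k$, or $0$ if there is none. By Lemma~\ref{lem:br} and the tie rule, this follower uses $k$ exactly when $\Gamma=1$. At $\x=\mathbf0$, it uses $k$ if and only if $\Gamma$ has no factor $H_{kj}$.

\emph{Step 2: equally good levels.} Fix a block $Q$ with $\mathcal L_Q=\{\ell_0,\dots,\ell_0+r-1\}$. For $k\in Q$, set $g_0^k=h_0^k=1/\psi(t_{\ell_0},\eta_\circ)$. For $k\notin\mathcal Q$, let $g_0^k=h_0^k$ be any number in $(0,1]$.

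Put $\nu_{\ell_0}=\eta_\circ$, and for $\ell\in\mathcal L_Q$ define $\nu_{\ell+1}$ by
\[
\psi(t_{\ell+1},\nu_{\ell+1})=\psi(t_\ell,\nu_\ell).
\]
By \eqref{eq:strip} and induction, these numbers exist and satisfy
\[
2\zeta=\beta^2\Delta\le\nu_\ell-\nu_{\ell+1}\le\Delta/\beta .
\]
They stay in $[\eta_\circ/2,\eta_\circ]$ because $\bar r\Delta/\beta\le\eta_\circ/2$.

For $k\in Q$, consider the following step function of $t=y_k/\min_jy_j-1$:
\begin{equation}\label{eq:stair}
\begin{cases}
W/2,&t<t_{\ell_0},\\
\nu_\ell-\zeta\xi_{k,\ell},&t_\ell\le t<t_{\ell+1},\ \ell\in\mathcal L_Q,\\
\nu_{\ell_0+r},&t\ge t_{\ell_0+r}.
\end{cases}
\end{equation}
It is positive and nonincreasing, and $C_{k,\ell}=\mathbf1[t<t_\ell]$. So it is a nonnegative combination of the $C_{k,\ell}$ and the constant $1$. By Step 1, followers of total weight $W/2$ produce exactly this load on $k$.

\emph{Step 3: masking followers.} For $k\in Q$, expand
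\begin{multline}\label{eq:Z}
Z_k=-\zeta\sum_{\ell\in\mathcal L_Q}(C_{k,\ell+1}-C_{k,\ell})
\Big(\xi_{k,\ell}+\sum_{j\in Q\setminus\{k\}}\xi_{j,\ell}G_{kj}\Big)\\
\times\prod_{j\in\mathcal Q\setminus\{k\}}(1-H_{kj})
\end{multline}
into terms $\pm\zeta\xi_{j,\ell}\Gamma$. The terms with no factor $G$ or $H$ add up to the part of \eqref{eq:stair} that depends on $\xi$. For each other term, add a follower with indicator $\Gamma$ and weight $\zeta(1\pm\xi_{j,\ell})\ge0$. The load of $k$ is now $Z_k$ plus a function of $\x$ that does not depend on $\xi$.

At $\x=\mathbf0$, the masking followers on $k$ are those with no factor $H$. They form $r(n-1)$ pairs, each of weight $2\zeta$. By \eqref{eq:cond},
\[
\eta_k(\mathbf0)\le W/2+2\zeta\bar rW\le W .
\]
Carriers outside $\mathcal Q$ have no load. So (H1) and (H2) hold.

\emph{Step 4: a good allocation reveals the mark.} Let $\xi$ be marked at $(\hat k,\hat\ell)$. For $k\in\mathcal Q$, the load $\bar\eta_k(x)$ is at least the value of \eqref{eq:stair} at $t=x$. Equality holds for $x\ge x_\circ$, since all $G_{kj}$ and $H_{kj}$ then vanish.

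We claim that $U_k(x)\le1$ unless $k=\hat k$ and $t_{\hat\ell}\le x<t_{\hat\ell+1}$. For $k\notin\mathcal Q$, this follows from $\psi\le1$. For $k$ in a block and $x<t_{\ell_0}$, we have $U_k(x)\le h_0^k\Psi(W/2)\le1$ by Lemma~\ref{lem:strip}, since $\ell_0\Delta\le\beta\lambda$. Otherwise, let $\ell\le\ell_0+r$ be the largest index with $t_\ell\le x$. The load is at least $\nu_\ell$, and so
\[
U_k(x)\le h_0^k\psi(x,\nu_\ell)\le h_0^k\psi(t_\ell,\nu_\ell)=1 .
\]

At the marked pair the load is at most $\nu_{\hat\ell}-\zeta/3$. Hence \eqref{eq:strip} gives $V\ge e^{\beta\zeta/3}\ge1+4\eps$. Since $\eps<1/4$, this implies $(1+V)/2<(1-\eps)V$. By Lemma~\ref{lem:basic}(a), any $\x$ with $u_0(\x)\ge(1-\eps)V$ must have $\pi_{\hat k}>1/2$ and $t_{\hat\ell}\le x_{\hat k}<t_{\hat\ell+1}$. Such an allocation determines the mark.

\emph{Step 5: a probe is one measurement.} For a fixed probe and all small enough $\delta$,
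\[
G_{kj}=\mathbf1[y_j\ge y_k],\qquad H_{kj}=\mathbf1[y_j>y_k].
\]
Call the loads computed with these values the \emph{limit feedback}. Let $\mathcal T$ be the set of carriers with the highest level in $\mathcal Q$. In the limit feedback, the product in \eqref{eq:Z} vanishes for $k\notin\mathcal T$.

All carriers of $\mathcal T$ have the same value of $t$. It lies in at most one interval $[t_\ell,t_{\ell+1})$, and $\ell$ belongs to at most one set $\mathcal L_Q$. If there are no such $\ell$ and $Q$, every $Z_k$ is zero. Otherwise
\[
Z_k=-\zeta\sum_{j\in Q\cap\mathcal T}\xi_{j,\ell}\qquad\text{for }k\in Q\cap\mathcal T,
\]
and all other $Z_k$ are zero. So one linear measurement of $\xi$ determines the limit feedback on all $K$ carriers.

Run a scheme with the limit feedback. For fixed $\xi$ and a fixed seed, the run contains finitely many probes. It therefore coincides with the run in the actual network for all small enough $\delta$. Thus, for fixed $\xi$, the probability that the two runs differ tends to $0$ with $\delta$. By Step 4, the run with the limit feedback finds the mark of each marked $\xi$ with probability at least $2/3$. The gains of the leader do not depend on $\xi$. So, if $N\ge2$, Lemma~\ref{lem:lin} gives
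\[
T\ge c_0\,brn .
\]

\emph{Step 6: the choice of parameters.} For \eqref{eq:ad} with $\Lambda\le K$, let $q=\min\{\bar r,\lfloor\sqrt{K/\Lambda}\rfloor\}$ and take
\[
r=\lfloor\bar r/q\rfloor,\qquad n=qW,\qquad b=q\lambda .
\]
Then \eqref{eq:cond} holds, $N\ge2$, and
\[
N=rq^2\Lambda\ge\frac{\bar rq\Lambda}2=\Omega\Big(\frac1\eps\min\Big\{\sqrt{K\Lambda},\frac\Lambda\eps\Big\}\Big).
\]
If $\Lambda>K$, use the construction for the largest $W'$ whose value $\Lambda'$ is at most $K$. Raising $W'$ by one multiplies $\Lambda'$ by at most $4$. So $\Lambda'>K/4$ and $N\ge\bar rK/8$. This proves \eqref{eq:ad}.

For \eqref{eq:sb}, take $b=1$, $n=K$, $r=\bar r$, and omit Step 3. The last condition of \eqref{eq:cond} is then not needed. In a single-band probe all carriers but one have $t=0$, so by \eqref{eq:stair} the loads depend on at most one coordinate of $\xi$. Step 4 and Lemma~\ref{lem:lin} give $T\ge c_0K\bar r$.

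For \eqref{eq:na}, take $b=r=1$, a fixed block $Q$ of $n=\min\{K,\bar rW\}$ carriers, and $\mathcal L_Q=\{\ell\}$. Outside $Q$, give the leader the gains $\Psi(W/2)/\psi(t_\ell,\eta_\circ)\le1$. Then multiply all its gains by $\psi(t_\ell,\eta_\circ)$, which only rescales $u_0(\x)$. They now equal $1$ on $Q$ and $\Psi(W/2)$ elsewhere. So the distribution of the probes of a non-adaptive scheme does not depend on $\ell$.

By Step 5, each probe requires a measurement for at most one of the $\bar r\lambda$ choices of $\ell$. For some choice, the expected number of measurements is at most $T/(\bar r\lambda)$. Allowing at most $15T/(\bar r\lambda)$ of them leaves a success probability of at least $2/3-1/15=3/5$. Lemma~\ref{lem:lin} gives $15T/(\bar r\lambda)\ge c_0n$, which is \eqref{eq:na}.
\end{IEEEproof}

\subsection{The number of small cells in the hard networks}

The number of followers above depends only on $b$, $n$ and $r$. For $K\ge\bar r^2\Lambda$, the parameters chosen for \eqref{eq:ad} do not depend on $K$. So $K\ge F+1$ for all large enough $K$.

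Suppose now that the loads may be reported with an adversarial relative error of at most $\vartheta>0$. Delete all masking followers with a factor $H$. For each ordered pair of distinct $k,j\in\mathcal Q$, add one follower with indicator $H_{kj}$ and weight $W/\vartheta$. This changes neither $\eta_k(\mathbf0)$ nor $\bar\eta_k$.

If all $H_{kj}$ vanish, the load of $k$ is as before. Otherwise it is at least $W/\vartheta$, while its part that depends on $\xi$ has absolute value at most $\zeta n\le W$. That part may therefore be left out of the report. In both cases the report is $Z_k$ plus a function that does not depend on $\xi$, and Steps 4--6 apply unchanged. Each carrier of $\mathcal Q$ now needs at most $r+2+2rn+bn$ followers, so $F=O(K^2/\eps)$.

\end{document}
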